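\documentclass[10pt,journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\bvec}[1]{\mathbf{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\dualproj}[1]{\mathbf{P}_{#1}^{\perp}}

\title{Signal Recovery in Gaussian Dictionaries Using Orthogonal Least Squares: A Proof Without Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukhopadhyay, Vashishtha and Chakraborty stated that Orthogonal Least Squares (OLS) recovers a fixed $K$-sparse vector in $\real^N$ from $\mathcal{O}(K\log(N/K))$ Gaussian measurements. Their algorithm stops after $K$ iterations, and their proof assumes $N>K^{3/2}$. We prove this theorem, with explicit constants, from the Cauchy--Schwarz inequality and one Chernoff bound. The point is that the best score of a correct column is at least the fraction of the energy of a Gaussian vector that lies in a fixed subspace. No estimate of a singular value is needed. The assumption $N>K^{3/2}$ is absent from the printed statement, and we show that with only $K$ iterations the statement is false without it. Finally, a short counting argument gives the printed number of measurements for all $N$ and $K$ when OLS runs until its residual vanishes, which takes $\mathcal{O}(K)$ iterations.
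\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing (CS) asks for the recovery of a vector $\bvec{x}\in\real^N$ with $K$ nonzero entries from $M<N$ linear measurements
\begin{equation}
\bvec{y}=\bvec{\Phi x}.
\end{equation}
When $\bvec{\Phi}$ is Gaussian, $\ell_1$ minimization succeeds with $\mathcal{O}(K\ln(N/K))$ measurements~\cite{RV}. Greedy methods are cheaper. Two classical ones are Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS)~\cite{CBL}.

Tropp and Gilbert~\cite{TG} showed that $K$ iterations of OMP recover a fixed signal from $\mathcal{O}(K\ln N)$ measurements, and Fletcher and Rangan~\cite{FR} improved the constant. Hashemi and Vikalo~\cite{HV1} announced the same order for OLS. Mukhopadhyay, Vashishtha and Chakraborty~\cite[Theorem V.1]{MVC} then stated that OLS, warm started with a dummy column, succeeds with probability above $1-\delta$ when
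\begin{equation}
\label{eq:source}
M>CK\ln\frac{N}{Kc(\delta)}+K+1 .
\end{equation}
The assumption $N>K^{3/2}$ enters near the end of their proof. A bound of the same form, for $N$ large compared with $K$, appears in~\cite{HV2}.

The proofs in~\cite{TG,FR,MVC,HV2} all quote a bound on the smallest singular value of a random matrix. For OLS, this bound must then be carried over to submatrices or projected matrices, and the norms of the projected columns must be controlled as well. In~\cite{MVC} the preparation takes six lemmas, among them a computation in spherical coordinates.

A second line of work allows $\mathcal{O}(K)$ iterations. Zhang~\cite{Z} proved recovery by OMP under the restricted isometry property (RIP), and Foucart~\cite{F} extended this to OLS. Cohen, Dahmen and DeVore~\cite{CDD} simplified Zhang's induction, and Kozbur~\cite{Ko} bounded the number of iterations of OLS using Grothendieck's inequality. In the negative direction, Su~\cite{Su} showed that forward stepwise regression makes an early false selection when $K$, $M$ and $N$ are proportional.

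\subsection{Main Objectives}
Our aim is a short, self-contained proof of the Gaussian recovery theorem of~\cite{MVC}. Its results on hybrid dictionaries are not considered.
\begin{itemize}
\item We prove \eqref{eq:source} in the setting of the original proof, that is, with $K$ iterations and $N\ge K^{3/2}$. The constants are $C=30$ and $c(\delta)=\delta/2$ (Theorem~\ref{thm:main}). Only Lemmas~\ref{lem:tail} and~\ref{lem:scores} are used.
\item We prove \eqref{eq:source} for all $N$ and $K$ when OLS stops at zero residual (Theorem~\ref{thm:all}). A guarantee of this order is known through the RIP~\cite{F}, with fewer iterations. Our proof avoids the RIP and replaces the induction of~\cite{Z,CDD} by a double count.
\item We show that the limit of $K$ iterations cannot be combined with unrestricted $N$ and $K$ (Proposition~\ref{prop:lower}). The printed statement therefore needs one of the two qualifications above, and we prove it under each.
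\end{itemize}

\section{Description of OLS}
\subsection{Notation}
Throughout, $1\le K\le M<N$.
\begin{description}
\item[$T$:] The support of the fixed signal $\bvec{x}$, with $|T|=K$. Indices in $T$ are \emph{correct}, and the others are \emph{wrong}.
\item[$\bm{\phi}_i$:] Column $i$ of $\bvec{\Phi}\in\real^{M\times N}$.
\item[$\bvec{\Phi}_S$:] The columns indexed by a set $S$.
\item[$\bvec{x}_S$:] The vector equal to $\bvec{x}$ on $S$ and to zero elsewhere.
\item[$\dualproj{S}$:] The orthogonal projection whose kernel is the span of $\bvec{\Phi}_S$.
\item[$\bvec{r}_S$:] The residual $\dualproj{S}\bvec{y}=\sum_{j\in T\setminus S}x_j\dualproj{S}\bm{\phi}_j$.
\end{description}

\subsection{OLS Algorithm}
OLS starts from $T^0=\emptyset$. It forms $T^{k+1}$ by adding to $T^k$ the index that makes the new residual shortest, taking the smallest index in case of a tie. It stops when the residual is zero, and returns the least squares solution on the selected columns. We call the algorithm \emph{capped} if it is also stopped after $K$ iterations, as in~\cite{MVC}.

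For $i\notin S$, define the \emph{score}
\begin{equation*}
s_i(S)=\frac{\inprod{\dualproj{S}\bm{\phi}_i}{\bvec{r}_S}^2}{\norm{\dualproj{S}\bm{\phi}_i}^2\,\norm{\bvec{r}_S}^2}.
\end{equation*}
Adding $i$ to $S$ removes from $\bvec{r}_S$ its component along $\dualproj{S}\bm{\phi}_i$, so
\begin{equation}
\label{eq:step}
\norm{\bvec{r}_{S\cup\{i\}}}^2=(1-s_i(S))\,\norm{\bvec{r}_S}^2 .
\end{equation}
This gives the familiar rule that OLS selects the index with the largest score.

\section{The Measurement Ensemble}
\label{sec:ensemble}
The entries of $\bvec{\Phi}$ are i.i.d.\ $\mathcal{N}(0,1/M)$. Almost surely any $M$ columns are linearly independent, and we work on this event. Then $\bvec{r}_S\ne\bvec{0}$ for $S\subsetneq T$, and the least squares solution on $S$ is $\bvec{x}$ whenever $T\subseteq S$ and $|S|\le M$.

We use rotation invariance in the following form.
\begin{itemize}
\item[(G)] Fix $S$ with $|S|<M$. Given $\bvec{\Phi}_S$, the vectors $\sqrt{M}\,\dualproj{S}\bm{\phi}_i$, $i\notin S$, are independent standard Gaussian vectors in a space of dimension $M-|S|$.
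\end{itemize}

The warm start of~\cite{MVC} draws an independent column $\bm{\phi}_0$, adds a multiple of it to $\bvec{y}$, and preselects it. What follows is plain OLS with the matrix $\dualproj{\{0\}}\bvec{\Phi}$ and the data $\dualproj{\{0\}}\bvec{\Phi x}$. By (G), this is our problem with $M-1$ rows, up to an irrelevant common scale. All results below therefore hold for the warm started algorithm with $M-1$ in place of $M$. The term $+1$ in \eqref{eq:source} pays for the lost row.

\section{Properties of the Projected Columns}
\subsection{A Tail Bound}
Bounds of the following type are standard; see Dasgupta and Gupta~\cite{DG}. We include a proof by a well-known conditioning argument.

\begin{lem}
\label{lem:tail}
Let $\bvec{g}$ be a standard Gaussian vector in $\real^n$, and let $\bvec{\Pi}$ be a fixed orthogonal projection of rank $m\ge1$. Let $Z$ be either $\norm{\bvec{\Pi g}}^2$ or $n\norm{\bvec{\Pi g}}^2/\norm{\bvec{g}}^2$. Then, for $t>0$,
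\begin{equation*}
\Prob(Z\le m/2)\le e^{-m/11},\qquad
\Prob(Z\ge t)\le 2^m e^{-3t/8}.
\end{equation*}
\end{lem}
\begin{proof}
The first variable is $\chi^2_m$, so $\E e^{\lambda Z}=(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. The length and the direction of $\bvec{g}$ are independent, so the second variable is the conditional expectation of the first given the direction. By Jensen's inequality, its moment generating function is no larger. Apply Markov's inequality to $e^{\lambda Z}$ with $\lambda=-1/2$ and with $\lambda=3/8$, and note that $\frac12\ln2-\frac14>\frac1{11}$.
\end{proof}

\subsection{Correct and Wrong Scores}
The two tails place the best correct score and the wrong scores on opposite sides of $1/(2K)$.

\begin{lem}
\label{lem:scores}
Fix $S\subsetneq T$ and $i\notin T$. Then
\begin{align}
\Prob\Big(\max_{j\in T\setminus S}s_j(S)\le\tfrac1{2K}\Big)&\le e^{-(M-K)/11},\label{eq:correct}\\
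\Prob\Big(s_i(S)\ge\tfrac1{2K}\,\Big|\,\bvec{\Phi}_T\Big)&\le 2e^{-(M-K)/(6K)}.\label{eq:wrong}
\end{align}
\end{lem}
\begin{proof}
Put $R=T\setminus S$ and $d=M-|S|>M-K$. Let $\bvec{A}$ have the columns $\bvec{a}_j=\dualproj{S}\bm{\phi}_j$, $j\in R$, and let $\bvec{u}=(x_j)_{j\in R}/\norm{\bvec{x}_R}$. The residual $\bvec{r}_S$ is a multiple of $\bvec{Au}$. With $s=\max_{j\in R}s_j(S)$ and $\|\cdot\|_F$ the Frobenius norm,
\begin{align*}
\norm{\bvec{Au}}^2=\sum_{j\in R}u_j\inprod{\bvec{a}_j}{\bvec{Au}}
&\le\sqrt{s}\,\norm{\bvec{Au}}\sum_{j\in R}|u_j|\,\norm{\bvec{a}_j}\\
&\le\sqrt{s}\,\norm{\bvec{Au}}\,\|\bvec{A}\|_F
\end{align*}
by the Cauchy--Schwarz inequality. Hence
\begin{equation}
\label{eq:key}
s\ge\frac{\norm{\bvec{Au}}^2}{\|\bvec{A}\|_F^2}
=\frac{\|\bvec{Auu}^{\top}\|_F^2}{\|\bvec{A}\|_F^2}.
\end{equation}
Given $\bvec{\Phi}_S$, property (G) makes $\sqrt{M}\bvec{A}$ a standard Gaussian vector in a space of matrices of dimension $n=d|R|\le dK$. On this space, $\bvec{A}\mapsto\bvec{Auu}^{\top}$ is a fixed orthogonal projection of rank $d$. If $s\le1/(2K)$, then $n$ times the ratio in \eqref{eq:key} is at most $d/2$. The lower tail in Lemma~\ref{lem:tail} gives \eqref{eq:correct}.

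Given $\bvec{\Phi}_T$, the vector $\bvec{r}_S$ is fixed, and $\sqrt{M}\,\dualproj{S}\bm{\phi}_i$ is standard Gaussian in dimension $d$. The score $s_i(S)$ is the fraction of its energy on the line through $\bvec{r}_S$. The upper tail, with $n=d$, $m=1$ and $t=d/(2K)$, gives the bound $2e^{-3d/(16K)}$, which implies \eqref{eq:wrong}.
\end{proof}

\begin{remark}
Expanding the residual against itself is a standard step in greedy approximation~\cite{DT}. The simplification lies in keeping the ratio \eqref{eq:key} whole. Since $\bvec{x}$ is fixed, only one direction $\bvec{u}$ matters for each $S$, whereas a singular value bound controls all directions. The ratio also absorbs the column norms.
\end{remark}

\section{Analysis of OLS with $K$ Iterations}
We can now prove the main theorem. The auxiliary run in the proof is the device of Tropp and Gilbert~\cite{TG}, used with a fixed threshold as in~\cite{FR}.

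\begin{thm}
\label{thm:main}
For every fixed $K$-sparse $\bvec{x}$, capped OLS fails to recover $\bvec{x}$ with probability at most
\begin{equation}
\label{eq:fail}
2^Ke^{-(M-K)/11}+2K(N-K)\,e^{-(M-K)/(6K)}.
\end{equation}
In particular, if $\delta\in(0,1)$, $N\ge K^{3/2}$ and
\begin{equation}
\label{eq:M}
M\ge30K\ln\frac{2N}{K\delta}+K,
\end{equation}
then it recovers $\bvec{x}$ with probability exceeding $1-\delta$.
\end{thm}
\begin{proof}
Run OLS with its choices restricted to $T$. This produces sets $\emptyset=S^0\subset\dots\subset S^K=T$ that depend only on $\bvec{\Phi}_T$. Since \eqref{eq:wrong} is conditional on $\bvec{\Phi}_T$, it applies with $S=S^k$. Apply it to the $K(N-K)$ pairs with $k<K$ and $i\notin T$, and apply \eqref{eq:correct} to every proper subset of $T$.

Outside an event of probability at most \eqref{eq:fail}, the best correct score at each $S^k$, $k<K$, is above $1/(2K)$ and every wrong score is below it. By induction $T^k=S^k$ for all $k\le K$. Thus $T^K=T$, and $\bvec{x}$ is recovered.

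Under \eqref{eq:M}, the first term of \eqref{eq:fail} is at most $2^K(\delta/2)^{2K}<\delta/2$. The condition $N\ge K^{3/2}$ says that $KN\le(N/K)^5$, so the second term is at most $2(\delta/2)^5<\delta/2$.
\end{proof}

By Section~\ref{sec:ensemble}, this proves \eqref{eq:source} for the algorithm of~\cite{MVC}, under the assumption made in its proof.

\section{Recovery Without a Restriction on $N$}
We first record two more consequences of Lemma~\ref{lem:tail}.

\begin{lem}
\label{lem:norms}
Fix a set $S$ with $|S|\le M/2$ and a set $H\subseteq T$. Each of the inequalities
\begin{align}
\norm{\bvec{x}_{T\setminus S}}^2&\le4\norm{\bvec{r}_S}^2,\label{eq:low}\\
\norm{\bvec{\Phi x}_H}^2&\le2\norm{\bvec{x}_H}^2\label{eq:up}
\end{align}
fails with probability at most $e^{-M/22}$.
\end{lem}
\begin{proof}
We may assume that $T\setminus S$ and $H$ are nonempty. By (G), $M\norm{\bvec{r}_S}^2/\norm{\bvec{x}_{T\setminus S}}^2$ is $\chi^2_d$ with $d\ge M/2$. It is below $d/2$ if \eqref{eq:low} fails, and the lower tail applies. Likewise $M\norm{\bvec{\Phi x}_H}^2/\norm{\bvec{x}_H}^2$ is $\chi^2_M$, and exceeds $2M$ with probability at most $2^Me^{-3M/4}\le e^{-M/22}$.
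\end{proof}

\subsection{Failure of the Capped Algorithm}
The next result checks directly, for the present algorithm, a phenomenon that Su~\cite{Su} described in much sharper form. Let $Q$ denote the standard Gaussian tail function.

\begin{prop}
\label{prop:lower}
Let $K\ge12$ be even, and let $x_j=1$ for all $j\in T$. Capped OLS recovers $\bvec{x}$ with probability at most
\begin{equation}
\label{eq:lower}
2^Ke^{-M/22}+\exp\Big(-(N-K)\,Q\big(\sqrt{24M/K}\big)\Big).
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Given any $C$ and $c(\delta)$, choose an integer $b\ge16$ with $b>C\ln(2b/c(\delta))+2$. Take $M=bK$ and $N=2bK$, with one more row for the warm started algorithm. Then \eqref{eq:source} holds, but \eqref{eq:lower} tends to zero as $K\to\infty$. So no choice of constants makes \eqref{eq:source} sufficient for capped OLS for all $N$ and $K$.

\subsection{Running OLS to Zero Residual}
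Removing the cap restores the statement. We charge each iteration to the correct indices that are selected before the residual energy falls by a factor of $32$. Comparing the residual with a part of the signal goes back to Zhang~\cite{Z}, and the correct indices are also ordered by selection time in~\cite{Ko}.

\begin{lem}
\label{lem:count}
Let $L=143K\le M/2$. Suppose that \eqref{eq:low} holds for all $S$ with $|S|<L$, and that \eqref{eq:up} holds for all $H\subseteq T$. Then OLS returns $\bvec{x}$ in fewer than $L$ iterations.
\end{lem}
\begin{proof}
Write $\bvec{r}^k=\bvec{r}_{T^k}$, $\rho_k=\norm{\bvec{r}^k}^2$ and $R_k=T\setminus T^k$. If $\rho_k=0$ for some $k<L$, then $T\subseteq T^k$ by \eqref{eq:low}, and we are done. Suppose instead that $\rho_k>0$ for all $k<L$. For $j\in T$, let $k_j$ be the last $k<L$ with $j\in R_k$. For $k<L$, put
\begin{equation*}
H_k=\{j\in R_k:\rho_{k_j}\ge\rho_k/32\},\qquad U_k=R_k\setminus H_k .
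\end{equation*}

If $U_k\ne\emptyset$, let $l=\min_{j\in U_k}k_j$. Then $U_k\subseteq R_l$ and $\rho_l<\rho_k/32$, so
\begin{equation*}
\norm{\bvec{\Phi x}_{U_k}}^2\le2\norm{\bvec{x}_{R_l}}^2\le8\rho_l\le\rho_k/4 .
\end{equation*}
Thus $\inprod{\bvec{r}^k}{\bvec{\Phi x}_{U_k}}\le\rho_k/2$, and this also holds if $U_k$ is empty. Since $\rho_k=\inprod{\bvec{r}^k}{\bvec{\Phi x}_{R_k}}$, we get $\inprod{\bvec{r}^k}{\bvec{\Phi x}_{H_k}}\ge\rho_k/2$.

For $j\in R_k$, \eqref{eq:up} gives $\norm{\bm{\phi}_j}^2\le2$. The greedy choice and \eqref{eq:step} then give $\inprod{\bm{\phi}_j}{\bvec{r}^k}^2\le2(\rho_k-\rho_{k+1})$. By the Cauchy--Schwarz inequality and \eqref{eq:low},
\begin{equation*}
\frac{\rho_k^2}{4}\le\norm{\bvec{x}_{H_k}}^2\sum_{j\in H_k}\inprod{\bm{\phi}_j}{\bvec{r}^k}^2
\le8\rho_k|H_k|(\rho_k-\rho_{k+1}).
\end{equation*}
Divide by $\rho_k^2/4$ and sum over $k<L$:
\begin{equation*}
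L\le32\sum_{j\in T}\ \sum_{k:\,j\in H_k}\Big(1-\frac{\rho_{k+1}}{\rho_k}\Big).
\end{equation*}
As $\rho_k$ is nonincreasing, the inner sum runs over an interval $k'\le k\le k_j$ with $\rho_{k'}\le32\rho_{k_j}$. Its last term is at most $1$. Each other term is at most $\ln(\rho_k/\rho_{k+1})$, and these telescope to at most $\ln32$. Hence $L\le32(1+\ln32)K<143K$, a contradiction.
\end{proof}

\begin{thm}
\label{thm:all}
Let $\bvec{x}$ be a fixed $K$-sparse vector, let $\delta\in(0,1)$, and let
\begin{equation*}
M\ge3200K\ln\frac{2N}{K\delta}.
\end{equation*}
With probability exceeding $1-\delta$, OLS without the cap returns $\bvec{x}$ in fewer than $143K$ iterations.
\end{thm}
\begin{proof}
With $L=143K$ we have $L\le M/2$ and $e^{-M/22}\le(K\delta/(2N))^L$. There are $2^K$ sets $H\subseteq T$, and the number of sets $S$ with $|S|<L$ is
\begin{equation*}
\sum_{i<L}\binom Ni\le\Big(\frac NK\Big)^L\Big(1+\frac KN\Big)^N\le e^K\Big(\frac NK\Big)^L .
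\end{equation*}
By Lemma~\ref{lem:norms}, the hypotheses of Lemma~\ref{lem:count} fail with probability at most $(2^K+e^K)(\delta/2)^L<\delta$.
\end{proof}

\section{Conclusion}
The Gaussian recovery guarantee for OLS follows from the two tails of a single quantity, the fraction of the energy of a Gaussian vector in a fixed subspace. With $K$ iterations, $\mathcal{O}(K\ln(N/K))$ measurements suffice when $N\ge K^{3/2}$, but not for all $N$ and $K$. They do suffice for all $N$ and $K$ if OLS runs to zero residual. We have not optimized the constants.

\appendices
\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
Let $E$ be the event that $\norm{\bvec{y}}^2\le2K$ and that $\norm{\bvec{r}_S}^2\ge K/8$ for all $S\subset T$ with $|S|=K/2$. It depends only on $\bvec{\Phi}_T$. It consists of at most $2^K$ instances of \eqref{eq:low} and \eqref{eq:up}, so $\Prob(E^c)\le2^Ke^{-M/22}$.

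Let $S^k$ be the restricted run from the proof of Theorem~\ref{thm:main}, and let $t_k$ be the best correct score at $S^k$. On $E$, \eqref{eq:step} gives
\begin{equation*}
\exp\Big(-\sum_{k<K/2}t_k\Big)\ge\prod_{k<K/2}(1-t_k)\ge\frac1{16}.
\end{equation*}
Since $\ln16<3$, some $k<K/2$ has $t_k<6/K$. Take the first such $k$, which is a function of $\bvec{\Phi}_T$. If capped OLS recovers $\bvec{x}$, all its $K$ choices are correct, so it follows the restricted run. In particular $s_i(S^k)<6/K$ for every $i\notin T$.

Given $\bvec{\Phi}_T$, these $N-K$ scores are independent. Each is distributed as $g_1^2/\norm{\bvec{g}}^2$, with $\bvec{g}$ standard Gaussian in $\real^{M-k}$. Put $q=Q(\sqrt{24M/K})$. The event $g_1^2>24M/K$ has probability $2q$. Independently, $\sum_{l\ge2}g_l^2\le2M$ with probability at least $1/2$, by Markov's inequality. When both occur, the score exceeds $12/(K+12)\ge6/K$. On $E$, the conditional probability of recovery is therefore at most $(1-q)^{N-K}\le e^{-(N-K)q}$. Adding $\Prob(E^c)$ gives \eqref{eq:lower}.\hfill$\square$

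\begin{thebibliography}{99}
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{CBL} S.~Chen, S.~A. Billings, and W.~Luo, ``Orthogonal least squares methods and their application to non-linear system identification,'' \emph{Int. J. Control}, vol.~50, 1989.
\bibitem{TG} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{FR} A.~K. Fletcher and S.~Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012; arXiv:1105.5853.
\bibitem{HV1} A.~Hashemi and H.~Vikalo, ``Sparse linear regression via generalized orthogonal least-squares,'' arXiv:1602.06916.
\bibitem{MVC} S.~Mukhopadhyay, P.~Vashishtha, and M.~Chakraborty, ``Signal recovery in uncorrelated and correlated dictionaries using orthogonal least squares,'' arXiv:1607.08712.
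\bibitem{HV2} A.~Hashemi and H.~Vikalo, ``Accelerated orthogonal least-squares for large-scale sparse reconstruction,'' arXiv:1608.02549.
\bibitem{Z} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1005.2249.
\bibitem{F} S.~Foucart, ``Stability and robustness of weak orthogonal matching pursuits,'' in \emph{Recent Advances in Harmonic Analysis and Applications}. Springer, 2013.
\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Orthogonal matching pursuit under the restricted isometry property,'' \emph{Constr. Approx.}, vol.~45, 2017; arXiv:1506.04779.
\bibitem{Ko} D.~Kozbur, ``Sharp convergence rates for forward regression in high-dimensional sparse linear models,'' arXiv:1702.01000.
\bibitem{Su} W.~J. Su, ``When is the first spurious variable selected by sequential regression procedures?'' \emph{Biometrika}, vol.~105, 2018; arXiv:1708.03046.
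\bibitem{DG} S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol.~22, 2003.
\bibitem{DT} R.~A. DeVore and V.~N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, 1996.
\end{thebibliography}
\end{document}
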